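# Volume-Preserving and Symplectic ReLU$^k$ Networks: Optimal Approximation Rates in Depth and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow of a single divergence-free ReLU$^k$ neuron is an explicit shear. We determine how well compositions of $N$ such shears, with parameters of precision $B$ bits, approximate volume-preserving maps. Let $d\ge2$, $k\ge1$ and $r>1$, and let $\Omega\subset\mathbb R^d$ be bounded and starlike with respect to a ball. The targets are the volume-preserving embeddings of a neighborhood of $\overline\Omega$ whose $C^r$ norms and inverse Lipschitz constants lie below a fixed, sufficiently large bound. For integers $0\le s\le k$ with $s<r$, and for all $B\ge B_0(d,k)$, the worst-case error in $W^{s,\infty}(\Omega)$ has exact order $(N\min\{N,B\})^{-(r-s)/d}$. In even dimensions the same holds for symplectic targets and symplectic shears. The networks use no additional coordinates, and removing the constraint from their layers does not improve the order.

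## 1 Introduction

Incompressibility can be stated for a velocity field or for the map that carries the particles:
$$\nabla\cdot u=0,\qquad \det D\phi=1 .$$
The first condition is linear and the second is not. Hamiltonian flows obey the stronger condition $D\phi\,J\,D\phi^\top=J$. A surrogate for a flow map is usually iterated many times, so one wants it to satisfy the constraint exactly. We ask how much approximation power this costs. Three lines of work bear on the question.

For *linearized networks*, He, Liu and Tian [11] treated the linear constraint, building on the scalar theory of [14]; see also the complexes in [12]. After a shift of the index $k$, their spaces are spanned by the fields
$$a\,\sigma_k(w\cdot x+b),\qquad a\cdot w=0,\qquad \sigma_k(t)=t_+^k. \tag{1.1}$$
With $n$ neurons these spaces approximate divergence-free $H^r$ fields in $H^s$ at the rate $n^{-(r-s)/d}$, for $r\le(d+2k+1)/2$ and $s\le\min\{k,r\}$. Each field (1.1) is constant along its own trajectories, so its time-one flow is the shear $x\mapsto x+a\,\sigma_k(w\cdot x+b)$. Replacing sums of neurons by compositions of their flows gives an explicitly invertible deep network that preserves volume exactly. It is symplectic if every $a$ is parallel to $Jw$.

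For *structure-preserving networks*, such as NICE [8] and SympNets [13, 20], the basic results are density theorems. See Andersén [1] for holomorphic shears, Turaev [22] for symplectic maps, and Zhu, Jin and Tang [25] for measure-preserving maps in $L^p$. Cai [4] proved universality of a finite set of flow maps. For flows of one unconstrained ReLU neuron with $N$ switches, Geshkovski and Ruiz-Balet [9] obtained the $L^2$ error $O(N^{-1/2})$ for sufficiently smooth diffeomorphisms. In their explicit construction the measure-preserving factor is the expensive part. We know of no published sharp rate under either constraint.

For *unconstrained deep ReLU networks*, the optimal rate with $N$ real parameters is $N^{-2r/d}$ [23, 24, 19]. Finite precision limits this gain [18, 15]. These constructions keep intermediate values in spare coordinates, collapse cells to points, and add the outputs of subnetworks. None of these operations is available to a volume-preserving homeomorphism of $\mathbb R^d$.

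We prove that the constraints nevertheless cost only a constant factor. Let $\mathcal G_{N,B}$ be the set of compositions of $N$ shears with parameters of precision $B$. Let $\mathcal K$ be the class of volume-preserving, or symplectic, $C^r$ embeddings in Definition 2.1, with $r>1$ and a sufficiently large norm bound. On a bounded domain $\Omega$ starlike with respect to a ball, Theorem 4.1 gives
$$\sup_{\phi\in\mathcal K}\ \inf_{G\in\mathcal G_{N,B}}\|\phi-G\|_{W^{s,\infty}(\Omega)}\simeq\big(N\min\{N,B\}\big)^{-\frac{r-s}{d}}$$
for $B\ge B_0(d,k)$ and integers $0\le s\le k$, $s<r$. With real parameters the order is $N^{-2(r-s)/d}$, with no upper limit on $r$. At the other end, one finite set of layers, depending only on $d$ and $k$, attains the order $N^{-(r-s)/d}$ for every $r>1$.

The main step is an exact representation, Theorem 3.6. One small localized map can be placed in any prescribed subset of a grid of $n$ cubes, leaving the space between them fixed, with $O(\sqrt n+n/B)$ layers plus a polylogarithmic term in the accuracy. Its proof adapts folding [21], bit extraction [2], and the reversal of a computation [3]; computation by area-preserving maps goes back to [16]. We then correct the error scale by scale, using commutators as in the Solovay–Kitaev algorithm [6] and smoothing as in Moser's iteration [17]. The potentials come from the operator of Costabel and McIntosh [5], as they do in [11].

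Section 2 contains the definitions and analytic tools. Section 3 proves the representation theorem, and Section 4 proves the upper and lower bounds. Section 5 discusses the limits of the result.

## 2 Preliminary

### 2.1 Conservative maps and shear networks

Let $d\ge2$ and $k\ge1$ be integers, and let $r>1$. We treat two cases together.

- **(V)** A map is *conservative* if $\det D\phi=1$. A pair $(a,w)$ is *admissible* if $a\cdot w=0$.
- **(S)** Here $d$ is even and $J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$. A map is *conservative* if $D\phi\,J\,D\phi^\top=J$. A pair is *admissible* if $a\in\mathbb RJw$.

For an admissible pair, the *shear with profile* $f$ is
$$S^{a,w}_f(x)=x+f(w\cdot x)\,a .$$
Products of maps denote compositions. Since a shear preserves $w\cdot x$, we have $S_fS_g=S_{f+g}$. For locally Lipschitz $f$, the shear is a locally bi-Lipschitz homeomorphism and is conservative almost everywhere.

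Put $\sigma=\sigma_k/k!$. A *layer* is a map $x\mapsto x+a\,\sigma(w\cdot x+b)$ with $(a,w)$ admissible. A number has *$B$ bits* if it lies in $2^{-B}\mathbb Z\cap[-2^B,2^B]$. For $B=\infty$ all reals are allowed. We write $C^r=C^{m,r-m}$ with $m=\lceil r\rceil-1$.

**Definition 2.1.** The set $\mathcal G_{N,B}$ consists of the products of at most $N$ layers in which all entries of $a,w,b$ have $B$ bits. For a bounded open set $U$, the class $\mathcal K^r_M(U)$ consists of the conservative maps $\phi:U\to\mathbb R^d$ with
$$\|\phi\|_{C^r(U)}\le M,\qquad |\phi(x)-\phi(y)|\ge|x-y|/M\quad(x,y\in U).$$

Define an antisymmetric matrix $\Pi$ by
$$\Pi e_i=e_{i-1}-e_{i+1},\qquad e_0=e_{d+1}=0 .$$
In case (S), put $z_{2i-1}=x_i$ and $z_{2i}=x_{d/2+i}-x_{d/2+i+1}$, with $x_{d+1}=0$. This substitution lies in $GL_d(\mathbb Z)$ and turns $J$ into $\Pi$. We prove the upper bound in these coordinates, renamed $x$. Membership in $\mathcal G_{N,B}$ always refers to the original coordinates.

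In case (S), let $\{\Pi_\alpha\}=\{\Pi\}$. In case (V), let $\Pi_\alpha$ run over the matrices $O\Pi O^\top$, where $O$ is a signed permutation matrix. These span all antisymmetric matrices, because $\Pi-O\Pi O^\top=2(e_1e_2^\top-e_2e_1^\top)$ for $O=\operatorname{diag}(-1,1,\dots,1)$.

Constants may depend on $d,k,r$ and on fixed domains and norm bounds. They never depend on $N$ or $B$.

### 2.2 Compositions of maps near the identity

For an integer $p\ge1$ and $h>0$, put
$$\|u\|_{p,h}=\max_{0\le i\le p}h^i\|D^iu\|_{L^\infty(\mathbb R^d)},\qquad [u]_{p,h}=\max_{1\le i\le p}h^{i-1}\|D^iu\|_{L^\infty(\mathbb R^d)} .$$
Both are nondecreasing in $h$.

**Lemma 2.2.** There are $c,C>0$, depending only on $d$ and $p$, with the following properties. Write $F=(\mathrm{id}+u_n)\cdots(\mathrm{id}+u_1)$ and $\hat F=(\mathrm{id}+\hat u_n)\cdots(\mathrm{id}+\hat u_1)$.

1. If $[v]_{p,h}\le1$, then $\|u\circ(\mathrm{id}+v)\|_{p,h}\le C\|u\|_{p,h}$ and $[u\circ(\mathrm{id}+v)]_{p,h}\le C[u]_{p,h}$.
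2. If $\sum[u_i]_{p,h}\le2c$, then $[F-\mathrm{id}]_{p,h}\le C\sum[u_i]_{p,h}\le1$.
3. If $\sum[u_i]_{p+1,h}\le c$, then
$$\Big\|F-\mathrm{id}-\sum u_i\Big\|_{p,h}\le C\Big(\sum[u_i]_{p+1,h}\Big)\Big(\sum\|u_i\|_{p,h}\Big).$$
4. If in addition $\sum\|\hat u_i-u_i\|_{p,h}\le ch$, then $\|\hat F-F\|_{p,h}\le C\sum\|\hat u_i-u_i\|_{p,h}$.

*Proof.* Rescale to $h=1$. Part 1 is the chain rule. Applying it to $Du$ along the segment from $v$ to $v'$ gives, for $[v]_{p,1},[v']_{p,1}\le1$,
$$\|u\circ(\mathrm{id}+v)-u\circ(\mathrm{id}+v')\|_{p,1}\le C[u]_{p+1,1}\|v-v'\|_{p,1}. \tag{2.1}$$
The partial products satisfy $F_i-F_{i-1}=u_i\circ F_{i-1}$. Induction gives part 2 and the bound $\|F_i-\mathrm{id}\|_{p,1}\le C\sum\|u_j\|_{p,1}$. Part 3 then follows from (2.1) with $v'=0$.

In part 4, part 2 applies to both products. Hence
$$\|\hat F_i-F_i\|_{p,1}\le(1+C[u_i]_{p+1,1})\|\hat F_{i-1}-F_{i-1}\|_{p,1}+C\|\hat u_i-u_i\|_{p,1},$$
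and we iterate. ∎

### 2.3 Closed fields and potentials

Call a continuous field $v$ *closed* if $\nabla\cdot v=0$ in case (V), or if $\Pi^{-1}v$ is curl-free in case (S), in the sense of distributions.

**Lemma 2.3.** If $\mathrm{id}+u$ is $C^1$ and conservative on an open set where $|Du|\le1$, then there is a closed field $v$ on that set with $|v-u|\le C|Du||u|$.

*Proof.* In case (V) take $v=\int_0^1\operatorname{adj}(I+tDu)\,u\,dt$. For any smooth $u$, Piola's identity gives $\nabla\cdot v=\det(I+Du)-1$.

In case (S) put $W=\Pi^{-1}$ and define $v$ by $Wv=Wu+\frac12Du^\top Wu$. For any smooth $u$,
$$D(Wv)-D(Wv)^\top=(I+Du)^\top W(I+Du)-W .$$
Both identities pass to $C^1$ limits, and their right sides vanish for conservative maps. ∎

Let $\Omega$ be bounded, open and starlike with respect to a ball centered at $0$. Fix $t_*>1$ and a smooth embedding $\Theta$ of a neighborhood of $\overline{t_*\Omega}$. Put $D_t=\Theta(t\Omega)$. By starlikeness there is $c_0>0$ such that
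$$D_{t'}\ \text{contains the } c_0(t'-t)\text{-neighborhood of } D_t\qquad(1\le t<t'\le t_*). \tag{2.2}$$

**Lemma 2.4 (Potentials).** There is a cube $K_0\supset D_{t_*}$ with the following property. If $v\in C_c^\infty(\mathbb R^d)^d$ is closed on $D_t$, where $1\le t\le t_*$, then there are functions $\mu_\alpha$ supported in $K_0$ with
$$v=\sum_\alpha\Pi_\alpha\nabla\mu_\alpha\ \text{ on }D_t,\qquad \|\mu_\alpha\|_{C^{1+\kappa}}\le C_\kappa\|v\|_{C^\kappa}$$
for all noninteger $\kappa>0$. The constants do not depend on $t$.

*Proof.* We use three properties of the regularized Poincaré operator $\mathcal R$ of [5]. It is pseudodifferential of order $-1$, and therefore locally gains one derivative in Hölder spaces of noninteger order. It satisfies $d\mathcal R+\mathcal Rd=I$ on forms of degrees $1,\dots,d-1$. Its value at $x$ depends only on the form in the convex hull of $x$ and the ball.

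Identify $v$ with a $(d-1)$-form in case (V), and $\Pi^{-1}v$ with a $1$-form in case (S). Pull the form back by $\Theta$. Apply $\mathcal R$ between two fixed cutoffs equal to one near $\overline{t_*\Omega}$, and push forward. The result is a primitive on $D_t$ with the stated bounds.

In case (S) the primitive is the required function. In case (V) it corresponds to an antisymmetric matrix field $\mu$ with $v_i=\sum_j\partial_j\mu_{ij}$, as in [11]. Expand $\mu=\sum_\alpha\mu_\alpha\Pi_\alpha$. ∎

## 3 Exact Representation of Localized Maps via ReLU$^k$ Shears

### 3.1 Elementary layers

Consider admissible pairs of integer vectors with entries of modulus at most $2$. Such a pair $(a,w)$ is *elementary* if there is another such pair $(a',w')$, its *partner*, with $w'\cdot a=w\cdot a'=1$. Changing the sign of $a$ or $w$ preserves this property. The pairs $(\Pi e_i,e_i)$ are elementary, with partners $(\Pi e_{i\pm1},e_{i\pm1})$ up to signs. In case (V), so are the pairs $(e_i,e_j)$ with $i\ne j$.

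In the coordinates $\xi=w\cdot x$ and $\zeta=w'\cdot x$, the shears of a pair and of its partner are
$$\mathsf V_f(\xi,\zeta)=(\xi,\zeta+f(\xi)),\qquad \mathsf H_f(\xi,\zeta)=(\xi+f(\zeta),\zeta).$$
They fix the remaining component $x-\xi a'-\zeta a$.

An *elementary layer with $\Lambda$ bits* is a shear of an elementary pair with profile $c\,\sigma(\cdot+b)$, where $c$ and $b$ have $\Lambda$ bits. By homogeneity, conjugation by a dilation $2^j$ adds $O(|j|)$ bits. For $\mathsf V$ and $\mathsf H$, the same holds for dilations of $\xi$ or $\zeta$ alone.

Let $\Delta f(t)=(f(t+\delta_0)-f(t-\delta_0))/(2\delta_0)$ with $\delta_0=2^{-k-2}$. Define the ramp $\rho=\Delta^{k-1}\sigma$ and the step $\chi=\Delta^k\sigma$. They are convolutions of $t_+$ and $\mathbf 1_{t>0}$ with even probability measures on $[-\frac18,\frac18]$. Thus
$$\rho(t)=t_+,\quad \chi(t)=\mathbf 1_{t>0}\quad\text{for }|t|\ge\tfrac18,$$
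while $\rho(t)-\rho(-t)=t$ and $\chi(t)+\chi(-t)=1$ everywhere. Consequently ramps, steps, linear profiles and translations with $\Lambda$-bit data need $O(1)$ elementary layers with $O(\Lambda)$ bits.

The matrix $\operatorname{diag}(\lambda,1/\lambda)$, with $\lambda=2^{\pm\Lambda}$, has the same cost. Indeed it equals $\omega(\lambda)\omega(-1)$, where $\omega(\lambda)=\mathsf H_{\lambda t}\mathsf V_{-t/\lambda}\mathsf H_{\lambda t}$.

**Lemma 3.1 (Reducing the precision).** There is $B_0=B_0(d,k)$ such that, for finite $B\ge B_0$, every elementary layer with $\Lambda$ bits belongs to $\mathcal G_{N,B}$ with $N\le C(1+\Lambda/B)^2$.

*Proof.* Let $n\ge1$ and $T=\operatorname{diag}(2^{-n},2^n)$. For a constant profile $b$,
$$T\mathsf V_{c\sigma}T^{-1}=\mathsf V_{2^{(k+1)n}c\sigma},\qquad T\mathsf H_bT^{-1}=\mathsf H_{2^{-n}b},\qquad \mathsf V_{c\sigma(\cdot+b)}=\mathsf H_{-b}\mathsf V_{c\sigma}\mathsf H_b .$$
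Expand $c$ in base $2^{(k+1)n}$ and $b$ in base $2^n$. There are $O(1+\Lambda/n)$ digits, and each is put in place by a power $T^j$ with $|j|=O(1+\Lambda/n)$. All resulting layers have at most $B_0n$ bits in the original coordinates, for some $B_0(d,k)$. Take $n=\lfloor B/B_0\rfloor$. ∎

### 3.2 Repeated and smooth profiles

Let $L\ge L_0$ be an integer, where $L_0$ is a large constant. Call a map *cheap* if, for every $\Lambda\ge L$, it coincides on the ball $|x|\le2^\Lambda$ with a product of at most $L^C$ elementary layers with $L^C\Lambda$ bits. The exponent $C$ will be enlarged only a bounded number of times. A profile is cheap if its shears along elementary pairs are cheap.

All cheap maps below move points by at most $2^{CL}$. For such maps, cheapness is preserved by inversion and by products of $L^C$ factors. It is also preserved by conjugation with translations having $O(L)$ bits and with dilations $2^j$, $|j|=O(L)$.

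**Lemma 3.2 (Repetition).** Let $g$ be a cheap odd profile supported in $[-\frac38,\frac38]$, with $|g|\le2^{CL}$. For every $T\subset\{0,\dots,CL\}$, the profile
$$g_T(\xi)=\sum_{I\subset T}g\Big(\xi-\sum_{i\in I}2^i\Big)$$
is cheap.

*Proof.* Consider
$$W=\mathsf H_{2\rho(t-1)}\,\mathsf V_{-t}\,\mathsf H_{2\rho(t-1)}\,\mathsf V_{\rho(-t)} .$$
For $|\zeta|\le\frac12$, direct substitution gives
$$W(\xi,\zeta)=(\xi,\zeta-\xi)\quad(\xi\ge2),\qquad W(\xi,\zeta)=(-\xi,2-\zeta)\quad(\xi\le-2).$$
Choose a power of two $C_1\ge2$ that bounds $|W|$ on $[-2,2]\times[-\frac12,\frac12]$. Suppose that $|f|\le\frac14$ and that $f=0$ on $(-\infty,C_1]$. Then
$$W^{-1}\mathsf V_fW=\mathsf V_{f(t)-f(-t)}\qquad\text{on }|\zeta|\le\tfrac14 . \tag{3.1}$$
For $|\xi|\ge2$ this follows from the two formulas. For $|\xi|\le2$ both sides are the identity.

Now let $f$ vanish on $(-\infty,\frac18]$, with $|f|\le2^{\Lambda'}$. Rescale $\xi$ by $8C_1$ and $\zeta$ by $2^{-\Lambda'-2}$. This gives (3.1) on $|\zeta|\le2^{\Lambda'}$, with a conjugator made of $O(1)$ elementary layers with $O(\Lambda')$ bits. For $X\ge1$, the conjugator maps the rectangle $|\xi|\le X$, $|\zeta|\le2^{\Lambda'}$ into $|\xi|\le X$, $|\zeta|\le CX2^{\Lambda'}$.

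Let $i=\max T$, $T'=T\setminus\{i\}$ and $n=\sum_{j\in T'}2^j\le2^i-1$. The function $g_{T'}$ is odd about $n/2$ and is supported in $[-\frac38,n+\frac38]$. Put $c=(n+2^i)/2$ and $f(t)=g_{T'}(t+c-2^i)$. Then $f$ vanishes on $(-\infty,\frac18]$, and $g_T(t+c)=f(t)-f(-t)$.

Thus one conjugation removes one element of $T$. Start on the ball of radius $2^\Lambda$ and do this $|T|=O(L)$ times. The range of $\xi$ stays below $2^{C\Lambda}$, so the range of $\zeta$ stays below $2^{CL\Lambda}$. The conjugators contribute $O(L)$ elementary layers with $O(L\Lambda)$ bits. On the final region, use the cheapness of $g$. ∎

Fix an integer $R>\max\{2r,k\}$ and an even integer $q\ge R+d+4$. Let $\beta\in C^{q-2}$ be the centered cardinal B-spline of order $q$. It has integer knots and support $[-q/2,q/2]$.

**Lemma 3.3 (Smooth profiles).** Let $f$ be $\beta$ or $\int_{-\infty}^\xi\beta$, and let $|t|\le1$. There is a cheap profile $g$ with $\|g-tf\|_{W^{k,\infty}(\mathbb R)}\le C2^{-L}$. It is constant on each of the half-lines $\pm\xi\ge q$, and it vanishes on both if $f=\beta$.

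*Proof.* The primitive $F=\int_{-\infty}^\xi f$ is piecewise polynomial of degree at most $q+1$, with rational coefficients. Let $m_0$ be their common denominator. Put $\eta=2^{-L}$ and choose $\hat t\in m_0\eta\mathbb Z$ with $|\hat t-t|\le m_0\eta$. With $\beta_*$ the centered cardinal B-spline of order $k+2$, set
$$g(\xi)=\hat t\,\frac d{d\xi}\sum_{i\in\mathbb Z}F(i\eta)\,\beta_*(\xi/\eta-i).$$
For $1\le j\le k+1$, the $j$th derivative of the sum is a convex combination of $j$th difference quotients of $F$ taken within $O(\eta)$ of $\xi$. This proves the estimate and the assertion about the half-lines.

The odd function $\beta_*'$ is the centered difference of $\sigma$ of order $k+2$ with unit step. Since $F$ is affine on $[q,\infty)$, summation by parts reduces the terms with $i\eta\ge q$ to $O(1)$ neurons with $O(L)$ bits.

Split the other terms according to the unit interval containing $i\eta$ and the residue of $i$ modulo a fixed power of two $m_1\ge2(k+2)$. After translation and dilation, each of the $O(1)$ parts is
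$$\sum_{0\le j<2^L/m_1}P(j)\,\beta_*'\big(m_1(\xi-j)\big),$$
where $P$ is a polynomial of degree at most $q+1$ whose coefficients have $O(L)$ bits.

Write $P(j)$ as a multilinear polynomial in the binary digits of $j$. It has at most $(L+1)^{q+1}$ monomials, again with $O(L)$-bit coefficients. A monomial fixes some digits to be one and leaves the others free. It therefore contributes a translate of a profile covered by Lemma 3.2. ∎

### 3.3 A compactly supported commutator

Given profiles $g_1,\dots,g_d$, put $S_i=S_{g_i}^{\Pi e_i,e_i}$. With $[F,G]=FGF^{-1}G^{-1}$, define
$$Z_1=S_1,\qquad Z_i=[Z_{i-1},S_i],\qquad \Gamma[g_1,\dots,g_d]=Z_d .$$

**Lemma 3.4.** Suppose that $|g_i|\le2^{-d-1}$ and that $g_i$ is constant on each half-line $\pm\xi\ge q$. Suppose also that $g_1$ and $g_d$ vanish there. Then $\Gamma[g_1,\dots,g_d]$ is the identity outside $(-q-1,q+1)^d$.

*Proof.* The word has fewer than $2^{d+1}$ letters, so no coordinate changes by more than $1$ during its evaluation. If $|x_i|\ge q+1$, we may therefore replace $S_i$ by a translation $T$ along $\Pi e_i$ without changing the value at $x$. We show that the modified word is the identity.

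If $i=1$ or $i=d$, then $T=\mathrm{id}$ and this is clear. Otherwise write $T=T_-T_+$, where $T_\pm$ translates along $e_{i\pm1}$. The map $T_+$ commutes with $S_1,\dots,S_{i-1}$ and $T_-$, so the modified $Z_i$ is $[Z_{i-1},T_-]$. The shear $S_{i+1}$ also commutes with $S_1,\dots,S_{i-1}$ and $T_-$. Hence the modified $Z_{i+1}$ is the identity, and so are all later ones. ∎

Take $f_1=f_d=\beta$ and $f_i=\int_{-\infty}^\xi\beta$ for $1<i<d$. For $g_i=t_if_i$, the shear $S_i$ is the time-$t_i$ flow of $Y_i=\Pi\nabla F_i(x_i)$, where $F_i'=f_i$. The map $\Gamma$ is $C^{q-2}$ in $(t,x)$, and it is the identity whenever some $t_i$ vanishes.

The mixed derivative $\partial_{t_1}\cdots\partial_{t_d}\Gamma$ at $t=0$ is, up to sign, the Lie bracket $[\dots[Y_1,Y_2],\dots,Y_d]$. Indeed, if $Y$ is the mixed derivative of $Z_{i-1}$, then that of $Z_i$ in $t_1,\dots,t_{i-1}$ is $Y-(S_i)_*Y$, and we differentiate in $t_i$. For the Poisson bracket $\{F,G\}=\nabla F\cdot\Pi\nabla G$ we have $[\Pi\nabla F,\Pi\nabla G]=\pm\Pi\nabla\{F,G\}$, and
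$$\{\dots\{F_1,F_2\},\dots,F_d\}=f_1f_2'\cdots f_{d-1}'f_d=\prod_{i=1}^d\beta(x_i)=:\boldsymbol\beta(x).$$

Choose $|t_i|=|\tau|^{1/d}$ with a suitable sign of $t_1$. In case (V), also conjugate by signed permutations, which preserve $\boldsymbol\beta$. By Taylor's formula we obtain, for $|\tau|\le\tau_0$ with $\tau_0$ a small constant, maps $\Gamma_{\alpha,\tau}$ satisfying
$$\|\Gamma_{\alpha,\tau}-\mathrm{id}-\tau X_\alpha\|_{R+1,1}\le C|\tau|^{1+1/d},\qquad X_\alpha=\Pi_\alpha\nabla\boldsymbol\beta . \tag{3.2}$$
Replace the profiles by those of Lemma 3.3 and call the result $\hat\Gamma_{\alpha,\tau}$. Lemma 2.2(4) gives
$$\|\hat\Gamma_{\alpha,\tau}-\Gamma_{\alpha,\tau}\|_{k,1}\le C2^{-L}. \tag{3.3}$$
By Lemma 3.4, both maps are the identity outside $(-q-1,q+1)^d$.

### 3.4 Arrays

For $\nu\in\mathbb Z^d$ let $\square_\nu=\nu+[-\frac14,\frac14]^d$. A *slide* is a bijection of $\mathbb Z^d$ of the form
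$$\nu\mapsto\nu+c\,\mathbf 1_{\nu_j\ge b}\,e_i,\qquad i\ne j,\quad b,c\in\mathbb Z .$$
We call $|c|$ its length.

**Lemma 3.5.** Let $\Lambda\ge1$ and $|b|,|c|\le2^\Lambda$. There is a product of $O(1)$ elementary layers with $O(\Lambda)$ bits that translates each $\square_\nu$ with $|\nu|_\infty\le2^\Lambda$ as the slide prescribes. It moves every point of $\mathbb R^d$ by at most $2^{C\Lambda}$.

*Proof.* Put $f(\xi)=c\,\chi(\xi-b+\frac12)$. In case (V), and in case (S) when $\Pi e_j=\pm e_i$, use $S_f^{e_i,e_j}$.

Otherwise let $v=\Pi^{-1}e_i$. Its entries lie in $\{0,\pm1\}$, and $v\cdot\Pi e_j=0$. Choose a power of two $\epsilon=2^{-O(\Lambda)}$ with $\epsilon|v\cdot x|\le\frac18$ on the cubes, and put $w=e_j+\epsilon v$. Use the map
$$S_{f/\epsilon}^{\Pi w,w}\ S_{-f/\epsilon}^{\Pi e_j,e_j}.$$
Both factors preserve $x_j$ and $w\cdot x$, and $f(w\cdot x)=f(x_j)$ on the cubes. The displacement there is therefore $f(x_j)\Pi v=f(x_j)e_i$. The global bound follows from $0\le\chi\le1$.

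It remains to express the first factor through elementary pairs. Since $\Pi e_j\ne\pm e_i$, one of the vectors $u=e_{j+1}$ or $u=-e_{j-1}$ is nonzero and has $u_i=0$. Then $e_j\cdot\Pi u=e_j\cdot\Pi(u+v)=1$ and $v\cdot\Pi u=0$. The linear conservative map
$$T=S_{\epsilon t}^{\Pi(u+v),\,u+v}\ S_{-\epsilon t}^{\Pi u,\,u}$$
satisfies $T^\top e_j=w$. Both of its pairs have the partner $(\Pi e_j,e_j)$, up to signs. The first factor equals $T^{-1}S_{f/\epsilon}^{\Pi e_j,e_j}T$. ∎

Fix a closed cube $K$ and a power of two $Q\ge4(q+1)$. An *array of level $l\ge0$ in $K$* is a map
$$\Phi(x)=x+2^{-l}\sum_{\nu\in I}(\Gamma_{\alpha,\tau}-\mathrm{id})(2^lx-\nu).$$
Here $|\tau|\le\tau_0$, the set $I\subset\mathbb Z^d$ lies in one residue class modulo $2Q$, and the disjoint cubes $2^{-l}(\nu+[-q-1,q+1]^d)$, $\nu\in I$, lie in $K$. Let $\hat\Phi$ be the same map with $\hat\Gamma_{\alpha,\tau}$ in place of $\Gamma_{\alpha,\tau}$. Both map $K$ onto itself.

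**Theorem 3.6 (Exact representation of arrays).** Let $B_0\le B<\infty$ and $L\ge l+L_0$. For every array $\Phi$ of level $l$ in $K$, the map $\hat\Phi$ coincides on $K$ with an element of $\mathcal G_{N,B}$, where
$$N\le C\big(2^{ld/2}+2^{ld}/B+L^C\big).$$
The constant does not depend on $I$ or $\tau$.

*Proof.* By symmetry we may assume $\Pi_\alpha=\Pi$. Use the variable $y=\lambda(x-x_0)$, where $\lambda=2^l/Q$ and $2^lx_0$ lies in the residue class of $I$. Choose $x_0$ bounded, and a power of two $m\ge2$ with $m\simeq2^l$, so that $K$ becomes a subset of $[0,m-1]^d$. In this variable each copy of $\hat\Gamma$ is supported in a cube $\square_\nu$ with even $\nu$.

Number the points of $\{0,\dots,m-1\}^d$ by $i=\sum_j\nu_jm^{j-1}$. Call $i$ *selected* if its cube carries a copy. Selected indices are even.

*Step 1: a row of copies.* Let $g_1,\dots,g_d$ be the profiles of $\hat\Gamma$, rescaled by $Q$. Replace $g_1$ by
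$$\sum_{0\le j<m^d/2}\big(g_1(\xi-2j)-g_1(2j+1-\xi)\big),$$
and call the resulting commutator $\Xi$. The new profile is cheap, by Lemma 3.2 applied to the odd function $g_1(2t+\frac12)-g_1(\frac12-2t)$. Hence $\Xi$ is cheap.

The shears $S_2,\dots,S_d$ commute with translations along $e_1$. During the evaluation of the word, a point meets the support of at most one translate of $g_1$ or of its reflection. By Lemma 3.4, $\Xi$ preserves each cube $\square_{ie_1}$, $0\le i<m^d$, and is the identity outside these cubes. On each even cube it is a translate of $\hat\Gamma$.

*Step 2: moving the cubes.* We construct a product of slides that sends each selected point $ie_1$ to its grid position. It sends every other point of the row into the half-space $\nu_1<0$.

Let $n$ be the largest power of two not exceeding $\min\{B,m^{d/2}\}$, and put $n'=m^d/n$. Write $i=tn'+p$ with $0\le t<n$ and $0\le p<n'$. Define
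$$a_p=\sum_{t=0}^{n-1}3^t\,\mathbf 1\{tn'+p\text{ is not selected}\}.$$
On the first two coordinates perform
$$(tn'+p,\,0)\mapsto(tn'+p,\,m^23^t)\mapsto(p,\,m^23^t)\mapsto\big(p,\,m^2(3^t+a_p)\big). \tag{3.4}$$
The first two maps need at most $n$ slides each. The third needs $n'$ slides, and we call it the *table*. Now $\nu_2/m^2$ has a ternary digit equal to $2$ exactly when $i$ is not selected.

For $\ell=n-1,\dots,0$, put $b_\ell=2^{n-1-\ell}n'$ and apply three slides:

- (a) subtract a large integer $z$ from $\nu_1$ if $\nu_2\ge2m^23^\ell$;
- (b) add $b_\ell$ to $\nu_1$ if $\nu_2\ge m^23^\ell$;
- (c) subtract $m^23^\ell$ from $\nu_2$ if $\nu_1\ge b_\ell$.

By induction, a point not yet moved by (a) enters round $\ell$ with $0\le\nu_1<b_\ell$ and with only the digits $0,\dots,\ell$ left in $\nu_2/m^2$. Thus exactly the unselected points are moved by (a) at least once.

Next undo, in reverse order, all slides other than those of type (a), including those in (3.4). Every selected point returns to $ie_1$. Finally, for $j=d,\dots,2$, add $\lfloor\nu_1/m^{j-1}\rfloor$ to $\nu_j$ and then subtract $m^{j-1}\nu_j$ from $\nu_1$. On the selected points this takes $O(m)$ slides, and it puts them at their grid positions.

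Let $z$ be $m^d$ plus the total length of all slides not of type (a). Then every unselected point ends with $\nu_1<0$.

All integers that occur are at most $2^\Lambda$ in modulus, with $\Lambda=O(n+\log m)$. Realize the slides by Lemma 3.5, and let $E$ be their product. It translates every cube of the row, and it moves no point by more than $2^{C\Lambda}$.

If $y$ lies in none of the image cubes, then $\Xi$ fixes $E^{-1}y$, however $E$ has distorted the space between the cubes. The unselected image cubes miss $[0,m-1]^d$. Hence, in the variable $y$,
$$E\,\Xi\,E^{-1}=\hat\Phi\qquad\text{on }[0,m-1]^d .$$
This identity uses $\Xi$ only on a ball of radius $2^{C(B+L)}$.

*Step 3: counting layers in the variable $x$.* The translation by $x_0$ needs $O(1)$ elementary layers with $O(L)$ bits. Conjugation by the dilation $\lambda$ adds $O(\log m)$ bits to each elementary layer. By cheapness and Lemma 3.1, the translations and $\Xi$ cost at most $L^C$ layers of precision $B$.

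Apart from the table and its inverse, $E$ has $O(n+m)=O(m^{d/2})$ slides. Since $n\le B$, they cost at most
$$Cm^{d/2}\Big(1+\frac{\log m}B\Big)^2\le C\big(m^{d/2}+m^d/B\big).$$

Because $\Pi e_1=-e_2$, the table is in both cases a single shear of the pair $(e_2,e_1)$. Its profile is $m^2g$, where
$$g(\xi)=\sum_{0\le p<n'}(a_p-a_{p-1})\,\chi(\xi-p+\tfrac12),\qquad a_{-1}=0 .$$
After the dilation the profile is $\lambda^{-1}m^2g(\lambda\xi)$. This shear is conjugate to $\mathsf V_{(m/\lambda)^2g}$ by $\operatorname{diag}(\lambda,1/\lambda)$, which costs $O(L^2)$ layers. The ratio $m/\lambda$ is a power of two bounded above and below; this is the purpose of the factor $m^2$ in (3.4). With $c_p=(m/\lambda)^2(a_p-a_{p-1})$,
$$\mathsf V_{(m/\lambda)^2g}=\prod_{0\le p<n'}\mathsf H_1^{\,p}\ \mathsf V_{c_p\chi(\cdot+1/2)}\ \mathsf H_1^{-p}.$$
The powers of the unit translation $\mathsf H_1$ telescope. This leaves $O(n')$ elementary layers with $O(n)$ bits, each costing $O(1)$ layers of precision $B$. Since $n'\le2(m^{d/2}+m^d/B)$, the theorem follows. ∎

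## 4 Optimal Error Rates

Put
$$h_{N,B}=\big(N\min\{N,B\}\big)^{-1/d}.$$

**Theorem 4.1 (Optimal rates in depth and precision).** Assume case (V) or (S), with $d\ge2$, $k\ge1$ and $r>1$. Let $\Omega\subset\mathbb R^d$ be bounded, open and starlike with respect to a ball. Let $U\supset\overline\Omega$ be bounded and open, and let $M>\|\mathrm{id}\|_{C^r(U)}$. For every integer $s$ with $0\le s\le k$ and $s<r$, all $N\ge1$, and all $B_0(d,k)\le B\le\infty$,
$$c\,h_{N,B}^{\,r-s}\ \le\ \sup_{\phi\in\mathcal K_M^r(U)}\ \inf_{G\in\mathcal G_{N,B}}\|\phi-G\|_{W^{s,\infty}(\Omega)}\ \le\ C\,h_{N,B}^{\,r-s}.$$
The positive constants depend only on $d,k,r,\Omega,U,M$. For each $\phi$, $N$ and $B$, one network attains the upper bound for all these $s$. The lower bound remains true if the layers are not required to be admissible.

### 4.1 One correction step

Set $\gamma=\min\{\frac14,\frac{r-1}{2d}\}$. Fix a cube $K_0$, and let $K$ be a sufficiently large cube around it.

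**Lemma 4.2.** Given $A\ge1$ and $0<\delta<1$, the following holds for all sufficiently small $h$. Put $\varepsilon=Ah^r$. Let $v=\sum_\alpha\Pi_\alpha\nabla\mu_\alpha$, where the $\mu_\alpha$ are supported in $K_0$ and
$$\|\mu_\alpha\|_{C^{1+\kappa}}\le\varepsilon h^{-\kappa}\qquad\text{for }\kappa=\gamma\text{ and }\kappa=R+\gamma .$$
Then there is a product $F$ of arrays $\Phi_i$ in $K$ with
$$\|F-\mathrm{id}-v\|_{R,h}\le\delta\varepsilon,\qquad \sum_i[\Phi_i-\mathrm{id}]_{R+1,h}\le C_\delta\,\varepsilon/h .$$
Only levels with $2^lh\le C_\delta$ occur, and level $l$ occurs at most $C_\delta(2^lh)^{-2\gamma}$ times.

*Proof.* We use the following standard facts about splines [7]. The spaces spanned by $\boldsymbol\beta(2^l\cdot-\nu)$, $\nu\in\mathbb Z^d$, are nested. Their bases are uniformly stable in the maximum norm. They have local quasi-interpolants with error $O(2^{-lt}\|\mu\|_{C^t})$ for $0<t\le q$.

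Telescope these quasi-interpolants of $\mu_\alpha$ and differentiate. With $\lambda_l=2^lh$, this gives
$$v=\sum_\alpha\sum_{l\ge0}\sum_\nu c_{\alpha l\nu}X_\alpha(2^l\cdot-\nu),\qquad |c_{\alpha l\nu}|\le C\varepsilon\min\{\lambda_l^{-\gamma},\lambda_l^{-R-\gamma}\}.$$
Only points $2^{-l}\nu$ within a fixed distance of $K_0$ contribute. A sum on level $l$ with coefficients bounded by $1$ has $\|\cdot\|_{R,h}$-norm at most $C\max\{1,\lambda_l\}^R$.

Discard the levels with $\lambda_l>\lambda_*$. On the other levels, round the coefficients toward zero to multiples of $\eta_l=\delta'\varepsilon\lambda_l^\gamma$. The total error in $\|\cdot\|_{R,h}$ is at most
$$C\varepsilon\big(\lambda_*^{-\gamma}+\delta'\lambda_*^{R+\gamma}\big).$$
Choose $\lambda_*\ge1$, and then $\delta'$, depending on $\delta$, so that this is at most $\delta\varepsilon/2$.

What remains of level $l$ is a sum of $n_l\le C_\delta\lambda_l^{-2\gamma}$ fields
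$$\pm\eta_l\sum_{\nu\in I}X_\alpha(2^l\cdot-\nu),$$
each with $I$ in one residue class modulo $2Q$. Replace each field by the array with $\tau=\pm2^l\eta_l$. This is allowed for small $h$, because $|\tau|\le C_\delta\varepsilon/h$ and $r>1$.

By (3.2), the displacement of the array differs from the field by at most $C_\delta\eta_l(\varepsilon/h)^{1/d}$ in $\|\cdot\|_{R,h}$. It also satisfies $\|\Phi-\mathrm{id}\|_{R,h}\le C_\delta\eta_l$ and $[\Phi-\mathrm{id}]_{R+1,h}\le C_\delta2^l\eta_l$. Geometric summation gives
$$\sum_ln_l\eta_l\le C_\delta\varepsilon h^{-\gamma},\qquad \sum_ln_l2^l\eta_l\le C_\delta\,\varepsilon/h .$$
By Lemma 2.2(3), the product of the arrays has an additional error of at most
$$C_\delta\,\varepsilon h^{-\gamma}\big((\varepsilon/h)^{1/d}+\varepsilon/h\big).$$
Since $\gamma<(r-1)/d$, this is at most $\delta\varepsilon/2$ for small $h$. ∎

### 4.2 Convergence analysis

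We first treat maps near the identity, on the domains $D_t$ of Section 2.3.

**Proposition 4.3.** Let $1<t'<t_*$ and $M_1>0$. There are $\varepsilon_0,C>0$ with the following property. Suppose that $\psi:\mathbb R^d\to\mathbb R^d$ is conservative on $D_{t_*}$ and satisfies
$$\|\psi-\mathrm{id}\|_{C^r}\le M_1,\qquad \|\psi-\mathrm{id}\|_\infty\le\varepsilon_0 .$$
Then $\psi$ is a diffeomorphism. For all $N\ge1$ and $B\ge B_0$ there is $G\in\mathcal G_{N,B}$ such that
$$\|\psi^{-1}-G\|_{W^{s,\infty}(\psi(D_{t'}))}\le Ch_{N,B}^{\,r-s}$$
for all integers $0\le s\le k$ with $s<r$.

*Proof.* We choose $\theta\le\frac12$, then $A\ge1$, and finally $h_0$. Set
$$h_j=h_0\theta^j,\qquad \varepsilon_j=Ah_j^r .$$
In Steps 1 and 2, the constants $C$ are independent of $\theta,A,h_0$ and $j$. The symbol $o(1)$ refers to $h_0\to0$ with $\theta$ and $A$ fixed, uniformly in $j$. By interpolation, $\|D\psi-I\|_\infty=o(1)$, so $\psi$ is a diffeomorphism.

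By (2.2), for small $h_0$ there are domains $D^j\supset D_{t'}$ in the family $\{D_t\}$ such that $D^0=D_{t_*}$ and $D^j$ contains the $h_j$-neighborhood of $D^{j+1}$.

We construct products of arrays $F_0,F_1,\dots$. Put $G_j=F_{j-1}\cdots F_0$ and $u_j=G_j\circ\psi-\mathrm{id}$. The induction hypothesis is
$$|u_j|\le\varepsilon_j\ \text{ on }D^j,\qquad [F_i-\mathrm{id}]_{R,h_i}\le C\varepsilon_i/h_i\quad(i<j). \tag{4.1}$$
It holds for $j=0$.

*Step 1: the residual is nearly smooth at scale $h_j$.* We have $\sum_i\varepsilon_i/h_i=o(1)$. Hence Lemma 2.2(2) gives $[G_i-\mathrm{id}]_{R,h_i}=o(1)$ for $i\le j$, and so $\|Du_j\|_\infty=o(1)$. Since $G_{i+1}-G_i=(F_i-\mathrm{id})\circ G_i$, Lemma 2.2(1) gives
$$\|D^p(G_{i+1}-G_i)\|_\infty\le C\varepsilon_ih_i^{-p}\qquad(1\le p\le R,\ i<j). \tag{4.2}$$
Summing with $p=R$ yields $h_j^R\|D^RG_j\|_\infty\le C\theta^{R-r}\varepsilon_j$.

Fix $x$. Let $P$ be the Taylor polynomial of $\psi$ at $x$ of degree $\lceil r\rceil-1$. Let $\tilde P$ be that of $G_j$ at $\psi(x)$ of degree $R-1$. On the ball of radius $h_j$ about $x$ we have $|P-\psi(x)|\le3h_j$, and therefore
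$$|G_j\circ\psi-\tilde P\circ P|\le C\big(M_1h_j^r+\theta^{R-r}\varepsilon_j\big).$$

Let $\varphi$ be a smooth kernel, compactly supported in the unit ball, whose convolution reproduces polynomials of degree at most $R^2$. Put $\varphi_j=h_j^{-d}\varphi(\cdot/h_j)$. Since $\tilde P\circ P$ is such a polynomial,
$$\|u_j-\varphi_j*u_j\|_\infty\le C_2\big(M_1/A+\theta^{R-r}\big)\varepsilon_j\le\tfrac12\varepsilon_{j+1}. \tag{4.3}$$
For the last inequality we choose $\theta$ with $C_2\theta^{R-2r}\le\frac14$, and then $A$ with $C_2M_1/A\le\theta^r/4$.

*Step 2: correction.* Lemma 2.3 gives a closed field $v$ on $D^j$ with $|v-u_j|=o(1)\varepsilon_j$. In particular $|v|\le2\varepsilon_j$. The field $v_j=\varphi_j*(\mathbf 1_{D^j}v)$ is closed on $D^{j+1}$, and $\|v_j\|_{C^\kappa}\le C_\kappa\varepsilon_jh_j^{-\kappa}$. By (4.3),
$$|u_j-v_j|\le\tfrac12\varepsilon_{j+1}+o(1)\varepsilon_j\qquad\text{on }D^{j+1}.$$

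Lemma 2.4 gives a field $\tilde v_j=\sum_\alpha\Pi_\alpha\nabla\mu_\alpha$, equal to $v_j$ on $D^{j+1}$, with $\|\mu_\alpha\|_{C^{1+\kappa}}\le C\varepsilon_jh_j^{-\kappa}$ for $\kappa=\gamma,R+\gamma$. Interpolation between these two bounds gives $[\tilde v_j]_{R,h_j}\le C\varepsilon_j/h_j$.

Apply Lemma 4.2 to $-\tilde v_j$, with $CA$ in place of $A$ and $\delta=\theta^r/(4C)$. We obtain $F_j$ with
$$\|F_j-\mathrm{id}+\tilde v_j\|_{R,h_j}\le\tfrac14\varepsilon_{j+1}.$$
This proves the second part of (4.1) for $i=j$. Its constant comes only from $\varphi$, Lemma 2.4 and interpolation, so it does not grow during the induction. For $x\in D^{j+1}$,
$$u_{j+1}(x)=u_j(x)+(F_j-\mathrm{id})(x+u_j(x)),$$
and hence
$$|u_{j+1}(x)|\le|u_j(x)-v_j(x)|+\tfrac14\varepsilon_{j+1}+C\varepsilon_j^2/h_j\le\tfrac34\varepsilon_{j+1}+o(1)\varepsilon_j .$$
For small $h_0$ this closes the induction.

*Step 3: the network.* By Lemma 4.2, the sum of $[\Phi-\mathrm{id}]_{R+1,h_j}$ over all arrays in $G_j$ is $o(1)$. Fix $h_0$ so that this sum is also below the constant in Lemma 2.2 for $p=k$. From now on constants may depend on $\theta,A,h_0$.

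By (4.1), $|G_j-\psi^{-1}|\le\varepsilon_j$ on $\psi(D_{t'})$. Summing (4.2) over $i\ge j$ gives
$$\|\psi^{-1}-G_j\|_{W^{s,\infty}(\psi(D_{t'}))}\le Ch_j^{r-s}\qquad(0\le s<r).$$

The map $G_j$ contains $O(h_j^{-2\gamma})$ arrays, all with $2^lh_j\le C$. Replace each $\Phi$ by $\hat\Phi$, taking for $L$ a sufficiently large multiple of $\log(1/h_j)$. By (3.3) and Lemma 2.2(4), the resulting map satisfies $\|\hat G_j-G_j\|_{k,h_j}\le h_j^r$. It therefore obeys the same error bounds for $s\le k$.

Each $\hat\Phi$ preserves $K$, and $K\supset\psi(D_{t'})$. Let $B$ be finite. By Theorem 3.6, $\hat G_j$ coincides on $K$ with a network of precision $B$ whose depth is at most
$$C\sum_{i<j}\ \sum_{l\ge0:\,2^lh_i\le C}(2^lh_i)^{-2\gamma}\Big(2^{ld/2}+\frac{2^{ld}}B+L^C\Big)\le C\Big(h_j^{-d/2}+\frac{h_j^{-d}}B\Big).$$
Here we used $2\gamma\le\frac12<\frac d2$.

The depth is at most $N$ if $h_j\ge C'h_{N,B}$, for a suitable $C'$. Take the largest such $j$, or take $G=\mathrm{id}$ if there is none. For $B=\infty$, use the precision $\max\{N,B_0\}$. ∎

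*Proof of the upper bound in Theorem 4.1.* We may take the center of the ball to be a dyadic point and translate it to $0$, at the cost of $O(1)$ layers. Choose $1<t_1<\dots<t_5$ with $\overline{t_5\Omega}\subset U$.

For $\phi\in\mathcal K_M^r(U)$, the maps
$$\phi_t(x)=\phi(0)+\frac{\phi(tx)-\phi(0)}t,\qquad0<t\le1,$$
are conservative on $t_5\Omega$. They converge to the affine map $\phi(0)+D\phi(0)x$ as $t\to0$. The special linear and symplectic groups are connected, and these affine maps range over a relatively compact set. Hence, for some $M'$, every target is joined to the identity by a path in $\mathcal K'=\mathcal K^r_{M'}(t_5\Omega)$. We give $\mathcal K'$ the topology of locally uniform convergence. It is compact by the Arzelà–Ascoli theorem, since $r>1$.

Fix $\phi_*\in\mathcal K'$. By mollification, choose a smooth embedding $\Theta$ so close to $\phi_*$ in $C^1$ near $\overline{t_4\Omega}$ that
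$$\phi_*(\overline{t_1\Omega})\subset\Theta(t_2\Omega),\qquad \Theta(\overline{t_3\Omega})\subset\phi_*(t_4\Omega).$$
These inclusions persist, with a margin, in a small open neighborhood $\mathcal N$ of $\phi_*$.

For $\phi,\phi'\in\mathcal N$, the map $\psi=\phi\circ(\phi')^{-1}$ is conservative on a fixed neighborhood of $\Theta(\overline{t_3\Omega})$. There it is uniformly bounded in $C^r$, and it is uniformly close to the identity if $\mathcal N$ is small. Multiply $\psi-\mathrm{id}$ by a fixed cutoff and apply Proposition 4.3 with $t'=t_2$ and $t_*=t_3$. It follows that $g=\phi'\circ\phi^{-1}$ has an approximant $G'\in\mathcal G_{N,B}$ on $\phi(t_1\Omega)$, with errors $O(h^{r-s})$ for $h=h_{N,B}$.

Suppose that $G$ approximates $\phi$ on $\Omega$ with errors $O(h^{r-s})$ for all the relevant $s$. For small $h$, the segments from $\phi(x)$ to $G(x)$ stay in $\phi(t_1\Omega)$. Write
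$$G'\circ G-\phi'=(G'-g)\circ G+(g\circ G-g\circ\phi).$$
The first term is $O(h^{r-s})$ in $W^{s,\infty}(\Omega)$ by the chain rule.

The derivatives of the second term up to order $s$ are sums of products of bounded factors with one difference. That difference is either $D^p(G-\phi)=O(h^{r-p})$ or
$$D^pg\circ G-D^pg\circ\phi=O\big(h^{r\min\{1,r-p\}}\big),\qquad p\le s .$$
Both are $O(h^{r-s})$. Thus the approximation property passes from $\phi$ to $\phi'$ at the cost of $N$ more layers.

Finitely many neighborhoods $\mathcal N$, say $n$, cover $\mathcal K'$. Because of the connecting path, each target is reached from the identity in at most $n$ such steps. Use $\lfloor N/n\rfloor$ layers in each step, and note that $h_{\lfloor N/n\rfloor,B}\simeq h_{N,B}$. For $N$ below a fixed constant, take $G=\mathrm{id}$. ∎

### 4.3 The lower bound

We adapt the usual VC-dimension argument [23] to conservative targets. We use the following theorem of Goldberg and Jerrum [10]. If a family of sets has $p$ real parameters, and membership can be decided with $t$ arithmetic operations and comparisons, then its VC dimension is $O(pt)$.

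*Proof of the lower bound in Theorem 4.1.* Work in the original coordinates. Let $X$ be a smooth field supported in $|x|<\frac12$, with $X_1(0)=1$. Take it divergence-free in case (V) and Hamiltonian in case (S). Let $\Psi_t$ be its flow.

For small $h$, choose $n\ge ch^{-d}$ points $x_i$ whose balls of radius $(s+1)h$ are disjoint and lie in $\Omega$. Put $\tau=c_1h^{r-1}$. For $\omega\in\{\pm1\}^n$ define
$$\phi_\omega(x)=x_i+h\,\Psi_{\omega_i\tau}\Big(\frac{x-x_i}h\Big)\qquad\text{if }|x-x_i|<h/2,$$
and $\phi_\omega(x)=x$ elsewhere. These maps are conservative, and $\|\phi_\omega-\mathrm{id}\|_{C^r}\le Cc_1$. They belong to $\mathcal K_M^r(U)$ when $c_1$ is small.

Define
$$\ell_i(F)=\sum_{j=0}^s(-1)^j\binom sj\,(F-\mathrm{id})_1(x_i+jhe_1).$$
Then
$$|\ell_i(F)-\ell_i(G)|\le h^s\|F-G\|_{W^{s,\infty}(\Omega)},\qquad \omega_i\,\ell_i(\phi_\omega)\ge c_1h^r/2 .$$
Suppose that each $\phi_\omega$ is approximated with error less than $c_1h^{r-s}/2$. Then the vectors $(\ell_i(G))_i$, for $G\in\mathcal G_{N,B}$, realize all $2^n$ sign patterns.

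The sign of $\ell_i(G)$ is computed from $(2d+1)N$ parameters in $O(N)$ operations, so $n\le CN^2$. For finite $B$ there are at most $2^{CNB}$ networks, so also $n\le CNB$. These bounds contradict $n\ge ch^{-d}$ when $h$ is a sufficiently small multiple of $h_{N,B}$. Neither bound uses admissibility. ∎

**Remark 4.4 (Flows).** Every element of $\mathcal G_{N,B}$ is the flow of
$$\dot x=a(t)\,\sigma(w(t)\cdot x+b(t)),\qquad0\le t\le N,$$
with parameters constant on unit time intervals. At each time the velocity is a single divergence-free neuron, and it is Hamiltonian in case (S). With real parameters, the number of switches needed for uniform accuracy $\varepsilon$ on $\mathcal K^r_M(U)$ therefore has exact order $\varepsilon^{-d/(2r)}$.

**Remark 4.5 (Topology).** Some assumption on $\Omega$ is necessary. The map $x\mapsto x\sqrt{1+|x|^{-2}}$ is an area-preserving embedding of a planar annulus about the origin. It increases the area enclosed by each concentric circle by $\pi$. Hence it is not a uniform limit of area-preserving homeomorphisms of the plane. This is the nonlinear counterpart of the harmonic fields discussed in [11].

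## 5 Conclusion

Composing the flows of divergence-free or Hamiltonian ReLU$^k$ neurons gives networks that satisfy the nonlinear constraint exactly. For conservative $C^r$ embeddings with $r>1$, on domains starlike with respect to a ball, they attain the same order as networks of unconstrained layers. This holds at every depth and at every precision above a fixed threshold.

The theorem concerns approximation only. Its constants depend on the dimension, and it gives no guarantee for training. The precision $B$ refers to the stored parameters: evaluation is assumed exact, and intermediate layers may stretch space by very large factors. We have not treated the range $r\le1$, evaluation with rounding, or networks required to fix a curved no-slip wall.
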